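\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\Gd}{\Gamma_{\mathrm{det}}}
\newcommand{\Ge}{\Gamma_{\mathrm{est}}}
\newcommand{\wl}{\langle\lambda\rangle}

\begin{document}
\title{The Asymptotic Power Price of a Rarely Changing Hidden Context in
Constrained Scheduling for XR Data Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
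Context-aware schedulers for extended reality (XR) downlink transmission infer
the current traffic statistics from recent observations, but their analysis has
treated the inferred context as exact. This paper determines how much power is
lost because it is not. We consider multi-user hard-latency scheduling with
bounded power, i.i.d.\ fading and strictly feasible long-term dropout
constraints. Arrivals follow an exponential family whose hidden parameter is
redrawn from a continuous density on a compact set with probability $1/E$ per
timeslot. Suppose that service rates are discrete with atomless power
differences, as under zero-forcing with continuous fading, and that the context
set has finite boundary area. We prove that the least power of a causal
scheduler then exceeds that of a context-observing scheduler by
$(\Gamma+o(1))\log E/E$ as $E\to\infty$. The constant $\Gamma$ is explicit and
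consists of a detection term and an estimation term. For arbitrary actions and
precoders we prove lower and upper bounds of the same form, whose constants
differ only through ties between optimal policies and a boundary term. The upper
bound comes from a restarted tracker that is supplied with optimal fixed-context
policies. Finally, when both terms are positive, the best scheduler that
remembers earlier traffic only as an unordered sliding window of arrivals loses
$\Theta(E^{-1/2})$, even with the best window length.
\end{abstract}

\section{Introduction}

Extended reality (XR) services generate large packets that become useless once a
hard-latency limit has passed \cite{Zhao}. A base station can save power by
waiting for a good channel, but waiting is safe only if few packets are about to
arrive. Energy-efficient power scheduling (EEPS) therefore depends on the
traffic statistics. These are not announced, and they change with the activity
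of the users.

For stationary traffic, EEPS is a constrained Markov decision process (CMDP)
\cite{Altman}. Wang and Liu \cite{WangLiu}, building on \cite{PEARL,Xie},
described non-stationary traffic by a dynamic-parameter CMDP (DP-CMDP), in which
a hidden \emph{context} governs the arrivals. In their experiments the context
is a vector of arrival probabilities and mean packet lengths that is regenerated
once per $E$ timeslots on average. Their algorithm feeds the policy with the
output of a permutation-invariant encoder of the last $N$ transitions, and their
convergence analysis assumes that this output is the true context. Two questions
are left open. How much power must every scheduler lose because the context is
hidden? Can a permutation-invariant window come close to that limit?

Existing work on control under model changes does not settle these questions.
The authors of \cite{Banerjee,Dahlin} studied a single change between two known
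models and related it to quickest change detection, through threshold strategies
and through a sequence of approximations, respectively. Restarting a learner
after each detected change gives square-root regret bounds for tabular models
\cite{Alami}. More recently, logarithmic regret was obtained for
piecewise-stationary self-tuning regulation \cite{Madhu} and for tracking a
piecewise-constant mean \cite{Gafni}. The cost of a switch for window-average
decoders with finitely many regimes was computed in \cite{Pambukyan}. To our
knowledge, none of these works identifies the optimal leading constant for a
constrained control problem with a continuous context.

Sharper results exist for inference without control. Khasminskii and Zeitouni
\cite{KZ} found the constant in the $\log E/E$ error probability of filtering a
slow finite-state chain. Merhav \cite{Merhav} found the coding redundancy of
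piecewise-stationary sources. Bayesian estimation of a randomly redrawn
parameter was studied in \cite{Yao,LaiXing}. The order $\log E/E$, and its split
into a detection part and an estimation part, are thus familiar for those
particular losses. In scheduling, however, the loss is not given in advance. It
comes from a non-convex control problem, it need not be smooth in the context,
and the dropout constraints couple all contexts.

This paper resolves these difficulties for i.i.d.\ fading, bounded power,
strictly feasible constraints and exponential-family traffic with a randomly
redrawn parameter. Its contributions are the following.
\begin{itemize}
\item \textbf{The price of a hidden context:} For arbitrary action sets and
precoders, the optimal excess power lies between $(\Gamma^--o(1))\log E/E$ and
$(\Gamma^++o(1))\log E/E$, with explicit constants. They coincide for discrete
rates with atomless power differences, when the context set has finite boundary
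area. This case includes zero-forcing for any number of users, up to the number
of antennas, with the Bernoulli--Poisson traffic of \cite{WangLiu}. The lower
bound holds for all causal schedulers. No differentiability of the optimal cost
is assumed, because its curvature is treated as a measure.
\item \textbf{An algorithm that approaches the upper bound:} Given $E$, the
traffic family and optimal policies for fixed contexts, a restarted tracker
with a slow multiplier update satisfies the dropout constraints exactly. Its
constant is at most $\Gamma^+$ plus an arbitrarily small amount. It does not use
the density of the context.
\item \textbf{A limit on unordered windows:} If the detection and estimation
terms are both positive, schedulers that remember past arrivals only as an
unordered window have optimal excess power $\Theta(E^{-1/2})$. No choice of
window length or network size removes this polynomial gap.
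\end{itemize}
We borrow the change of measure of \cite{Lai98}, detection by disjoint
confidence sets \cite{Shekhar}, Shtarkov's sum \cite{Shtarkov}, and the
drift-plus-penalty update of \cite{Neely}.

\section{System Model and Problem Formulation}

\subsection{System Model}

\subsubsection{Data Queues Model}
A base station serves $K$ users from first-come-first-served buffers, which are
initially empty. The queue state information (QSI) lists the waiting packets
with their ages and remaining lengths. A packet that is unfinished at its
latency limit is dropped, and $\mathbb I^{\rm drop}_{k,t}\in\{0,1\}$ records a
dropout of user $k$ in slot $t$. Fix $D\ge1$ such that every packet arriving in
slot $t$ has been delivered or counted as dropped by the end of slot $t+D$.

\subsubsection{Downlink Transmission Process}
The channel state information (CSI) matrices $\mathbf H_t$ are i.i.d.\ and
independent of the traffic. After seeing the arrivals and the CSI of slot $t$,
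the scheduler picks an action from a nonempty set that may depend on the QSI and
the CSI. The action and $\mathbf H_t$ determine the amounts of data served and
the total power $g_{0,t}\in[0,P_{\max}]$. These maps are measurable and
otherwise arbitrary. In particular, they may describe continuous power
allocation with regularized zero-forcing, as in \cite{WangLiu}.

\subsubsection{Non-stationary Traffic Model}
The arrivals of slot $t$ are determined by an observed \emph{mark}
$x_t\in\mathbb R^d$, where $x_t=0$ means that no packet arrives. Given the
contexts $(z_t)$, the marks are independent and $x_t$ has density $p_{z_t}$,
where
\[
p_z(x)=\exp\bigl(\theta(z)^\top x-\psi(\theta(z))\bigr)
\]
with respect to a fixed base measure. The context is the mean, $z=\EE_z[x]$.
Hence the covariance $\Sigma(z)$ of a mark is the inverse Fisher information. We
write $\KL(z'\|z)$ for the divergence of $p_{z'}$ from $p_z$. Logarithms are
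natural.

The first context has density $\nu$ on a set $\cZ$. In each later slot,
independently of the past, the context is redrawn from $\nu$ with probability
$1/E$ and is otherwise unchanged.

\subsection{Problem Formulation}

Let $c_k\in(0,1)$ be the dropout limit of user $k$, and put
$g_{k,t}=\mathbb I^{\rm drop}_{k,t}-c_k$. A \emph{scheduler} chooses its actions
from the marks and CSI seen so far and from an independent random seed. It may
know the whole model, but it does not see the contexts. The DP-CMDP is
\begin{equation}\label{eq:problem}
P(E)=\inf\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\EE[g_{0,t}]
\quad\text{s.t.}\quad
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\EE[g_{k,t}]\le0,\quad k=1,\dots,K.
\end{equation}
Let $P_{\rm or}(E)$ be the same infimum over \emph{oracle} schedulers, which are
also told $z_t$ in slot $t$. The price of the hidden context is
$P(E)-P_{\rm or}(E)$.

\begin{remark}
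The natural state of \eqref{eq:problem} contains a posterior distribution on
$\cZ$, so it is infinite-dimensional. We avoid this state by using the
hard-latency limit. After $D$ slots without arrivals all buffers are empty,
whatever the scheduler has done.
\end{remark}

\section{The Restarted Context Tracking Algorithm}

\subsection{Outline of the Algorithm}

The algorithm has a context inference (CI) module and a scheduling module. The
first averages the marks since its last restart, and it restarts when no single
context explains them. The second applies a policy that is optimal for the
estimated context at the current multiplier. Time is divided into \emph{blocks}
of $L_0=\lceil E\log E\rceil$ slots and into \emph{frames} of
$L=\lceil E\rceil L_0$ slots. Estimates lie in a fixed compact convex set $\cY$
of mean parameters with $\cZ\subset\intr\cY$. Algorithm~\ref{alg} lists the
steps.

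\begin{algorithm}
\caption{Restarted Context Tracking}\label{alg}
\textbf{Input:} $E$, a dither size $\eta\in(0,1]$, and $\lambda_0=0$.

\textbf{for} each slot $t$, lying in frame $i=0,1,\dots$ \textbf{do}
\begin{enumerate}
\item Act according to the current cycle policy (arbitrarily before the first
renewal time).
\item \textbf{CI module:} if $t$ opens a block, set $\tau\leftarrow t-1$. If
\eqref{eq:alarm} holds, set $\tau\leftarrow t$. Compute $\hat z_t$ by
\eqref{eq:estimate}.
\item \textbf{Scheduling module:} if $t$ is a renewal time, adopt the cycle
policy $\pi_{\lambda_i,\hat z_{t-D}}$. If $t$ closes the frame, update the
multiplier by \eqref{eq:dual}.
\end{enumerate}
\end{algorithm}

\subsection{The Scheduling Module}

Call $t$ a \emph{renewal time} if $x_{t-D+1}=\dots=x_t=0$. A \emph{cycle}
consists of the slots after one renewal time, up to and including the next. It
starts with empty buffers, and its length $T$ does not depend on the actions. A
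\emph{cycle policy} $\pi$ is any causal, possibly randomized, rule for one
cycle. With the context frozen at $z\in\cY$, define
\[
J^k_\pi(z)=q(z)\,\EE_z^\pi\Bigl[\sum_{n=1}^Tg_{k,n}\Bigr],\qquad
q(z)=\PP_z(x=0)^D,\qquad k=0,\dots,K.
\]
The mean cycle length is $1/q(z)$. Thus $J^k_\pi(z)$ is the long-term average of
$g_{k,t}$ when $\pi$ is used in every cycle.

Let $\mathcal V$ be the closure of $\{(J^0_\pi,\dots,J^K_\pi)\}_\pi$ in
$C^2(\cY)^{K+1}$. It is compact by Lemma~\ref{lem:reg} below. For
$\lambda=(\lambda^1,\dots,\lambda^K)\ge0$, put
\[
\cJ_\lambda=\Bigl\{J^0+\sum_{k=1}^K\lambda^kJ^k:(J^0,\dots,J^K)\in\mathcal V\Bigr\},
\qquad
\varphi_\lambda(z)=\min_{J\in\cJ_\lambda}J(z),\qquad
r_\lambda(J,z)=J(z)-\varphi_\lambda(z).
\]
So $\varphi_\lambda(z)$ is the optimal Lagrangian cost in context $z$, and
$r_\lambda\ge0$ is the regret of a policy. Let
$\cJ_\lambda(z)=\{J\in\cJ_\lambda:r_\lambda(J,z)=0\}$. By compactness, this set
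is upper hemicontinuous in $(\lambda,z)$.

For each $(\lambda,y)$, select measurably an element of $\mathcal V$ whose
Lagrangian $J_{\lambda,y}$ lies in $\cJ_\lambda(y)$. Let $\pi_{\lambda,y}$ be a
cycle policy, taken from a fixed finite net, whose cost functions are uniformly
within $1/E$ of that element. If $\hat g_i\in[-1,1]^K$ is the average of
$(g_{1,t},\dots,g_{K,t})$ over frame $i$, the multiplier update is
\begin{equation}\label{eq:dual}
\lambda_{i+1}=[\lambda_i+\hat g_i/E]_+ .
\end{equation}

\subsection{The CI Module}

For the last $n$ marks at time $t$, define the confidence set
\[
\mathcal C_{t,n}=\{y\in\cZ:\ell_{t,n}(y)\le\beta_n\},\qquad
\ell_{t,n}(y)=\max_{u\in\cY}\sum_{i=t-n+1}^t\log\frac{p_u(x_i)}{p_y(x_i)},
\]
where $\beta_n=\log E+(d+2)\log n+3\log\log E$. The current \emph{run} consists
of the slots $\tau+1,\dots,t$. An \emph{alarm} is raised, and the run is emptied,
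when
\begin{equation}\label{eq:alarm}
\textstyle\bigcap_{n=1}^{t-\tau}\mathcal C_{t,n}=\emptyset .
\end{equation}
Let $\bar x_{t,n}$ be the mean of the last $n$ marks, and let $\Pi$ be the
projection onto $\cY$. For a run of length $m=t-\tau\ge1$, the estimate is
\begin{equation}\label{eq:estimate}
\hat z_t=\Pi\bigl(\bar x_{t,m}+\eta U_t/\sqrt m\bigr).
\end{equation}
For an empty run, and for $t=0$, it is a fixed point of $\cZ$. The $U_t$ are
i.i.d.\ with a symmetric Lipschitz density supported in the unit ball. This
small dither gives the estimation error a density even when the marks are
integers.

\section{Theoretical Analyses of the Power Price}

This section first states the assumptions and defines the constants. It then
reduces scheduling to a statistical tracking problem, bounds that problem from
both sides, and proves the two theorems.

\subsection{Key Assumptions}

\begin{assumption}[Traffic]\label{as:traffic}
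The exponential family is minimal, its natural parameter space is open, and
$\PP_z(x=0)>0$. The set $\cZ$ is a compact set of mean parameters whose boundary
has Lebesgue measure zero. The density $\nu$ is continuous on $\cZ$ and positive
on $\intr\cZ$.
\end{assumption}

\begin{assumption}[Strict feasibility]\label{as:slater}
There is a measurable map $z\mapsto\pi(z)$ into a finite set of cycle policies
with $\int J^k_{\pi(z)}(z)\nu(z)\,dz<0$ for $k=1,\dots,K$.
\end{assumption}

These two assumptions are in force from now on. The next one is used only to
show that our two constants are equal.

\begin{assumption}[Discrete rates]\label{as:discrete}
Packet lengths are integers, and an action is a vector of integer amounts to be
served, each at most the backlog of its user. For every QSI, any two different
actions and any real $b$, the probability over $\mathbf H_t$ that both actions
are admissible and their powers differ by exactly $b$ is zero. Moreover,
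$\partial\cZ$ has finite $(d-1)$-dimensional Hausdorff measure.
\end{assumption}

Bernoulli arrivals with Poisson lengths $b_k$ form an exponential family with
mark $(\mathbf 1\{b_k>0\},b_k)_{k\le K}$. If the arrival probabilities and mean
lengths are uniform on a compact box in $((0,1)\times(0,\infty))^K$, then $\cZ$
is a diffeomorphic image of that box, and all conditions on the traffic hold.
Under zero-forcing with at least $K$ antennas, the power difference of two
service vectors is a nonzero linear combination of the diagonal entries of
$(\mathbf H_t\mathbf H_t^H)^{-1}$. This is a nonconstant real-analytic function,
so it has no atoms when $\mathbf H_t$ has a density.

Write $\wl=1+|\lambda|$. The letter $C$ denotes a positive constant that may
change from line to line. It may depend on the model and on $\eta$, but not on
$E$, $n$ or the scheduler. It absorbs $\wl$ only where $\lambda$ is fixed or
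bounded. The constant $C_0$ does not depend on $\eta$. Define
\[
G(\lambda)=\int_\cZ\varphi_\lambda(z)\nu(z)\,dz,\qquad
P^*=\max_{\lambda\ge0}G(\lambda),\qquad
\Lambda^*=\operatorname*{arg\,max}_{\lambda\ge0}G(\lambda).
\]
Assumption~\ref{as:slater} gives
\begin{equation}\label{eq:coercive}
G(\lambda)\le C-|\lambda|/C ,
\end{equation}
so $\Lambda^*$ is nonempty and compact.

\subsection{The Detection and Estimation Constants}

\begin{lemma}[Regularity of the costs]\label{lem:reg}\leavevmode
\begin{enumerate}
\item The functions $J^k_\pi$ and their derivatives up to order three are
bounded on $\cY$, uniformly in $\pi$. Hence $\mathcal V$ is compact, and its
elements have uniformly Lipschitz Hessians.
\item With $\kappa=C\wl$, the function
$u_\lambda(z)=\kappa|z|^2/2-\varphi_\lambda(z)$ is convex. The distributional
Hessian $\partial^2\varphi_\lambda$ is a matrix-valued measure, with total
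variation $O(\wl)$ on each compact subset of $\intr\cY$.
\item Let $\omega_\lambda(z,s)=\max\{r_\lambda(J,z):J\in\cJ_\lambda(y),\
y\in\cY,\ |y-z|\le s\}$. For all $s\ge0$,
\begin{equation}\label{eq:modulus}
\int_\cZ\omega_\lambda(z,s)\,dz\le C\wl s^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:reg}.\end{IEEEproof}

Near a context where the optimal policy jumps, an error of size $s$ can cost
order $s$. Inequality \eqref{eq:modulus} says that the cost is still quadratic
on average.

Let $\Delta^-_\lambda(z'|z)$ and $\Delta^+_\lambda(z'|z)$ be the minimum and the
maximum of $r_\lambda(J,z')$ over $J\in\cJ_\lambda(z)$. They measure the loss
per slot from keeping a policy that was optimal for $z$ after the context has
become $z'$. Let $m^-_\lambda(z)$ and $m^+_\lambda(z)$ be the minimum and the
maximum of $\tr(\Sigma(z)\nabla^2J(z))$ over the same set. With
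$\cZ^-=\intr\cZ$ and $\cZ^+=\cZ$, define
\begin{align}
\Gd^\pm(\lambda)&=\iint\frac{\Delta^\pm_\lambda(z'|z)}{\KL(z'\|z)}\,
\nu(z)\nu(z')\,dz\,dz',\label{eq:Gd}\\
\Ge^\pm(\lambda)&=\frac12\int_\cZ\nu(z)\,m^\pm_\lambda(z)\,dz
-\frac12\int_{\cZ^\pm}\nu(z)\tr\bigl(\Sigma(z)\,\partial^2\varphi_\lambda(dz)\bigr),
\label{eq:Ge}\\
\Gamma^\pm&=\sup_{\lambda\in\Lambda^*}\bigl(\Gd^\pm(\lambda)+\Ge^\pm(\lambda)\bigr).
\label{eq:G}
\end{align}
The estimation term compares the curvature of the cost of one optimal policy
with the curvature of the optimal cost. All these constants are finite. For
\eqref{eq:Gd}, this follows from \eqref{eq:modulus} and
$\KL(z'\|z)\ge|z'-z|^2/C$.

\begin{lemma}[Absence of ties]\label{lem:ties}
Under Assumption~\ref{as:discrete}, every set $\cJ_\lambda(z)$ is a singleton,
$\Gd^-=\Gd^+$ and $\Ge^-=\Ge^+$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:ties}.\end{IEEEproof}

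\subsection{Tracking Analyses}

Given a scheduler, let $\pi_t$ be the cycle policy that it would follow after
slot $t+D$ if $x_{t+1}=\dots=x_{t+D}=0$. It is a function of $x_1,\dots,x_t$ and
of variables that are independent of the traffic. For an oracle, $\pi_t$ also
depends on the contexts up to slot $t+D$, and it is defined by reporting the
constant context $z_{t+D}$ during the cycle.

\begin{lemma}[Reduction to tracking]\label{lem:red}
For every scheduler or oracle, every interval $I$ of slots and $k=0,\dots,K$,
\[
\Bigl|\sum_{t\in I}\EE[g_{k,t}]-\sum_{t\in I}\EE\bigl[J^k_{\pi_t}(z_t)\bigr]\Bigr|
\le C(1+|I|/E).
\]
The same holds conditionally on the history before $I$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:red}.\end{IEEEproof}

Next consider a context $z\sim\nu$ that never changes, together with $n$ marks.
Let $\rho_n(\lambda)$ be the infimum of $\EE[r_\lambda(\hat J,z)]$ over
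randomized rules $\hat J\in\cJ_\lambda$ based on these marks. Let
$e_n(\lambda)=\EE[r_\lambda(J_{\lambda,\hat z},z)]$, where $\hat z$ is the
estimate \eqref{eq:estimate} formed from them.

\begin{lemma}[Cost of estimating a fixed context]\label{lem:est}
For every $\lambda\ge0$:
\begin{enumerate}
\item $\liminf_{n\to\infty}n\rho_n(\lambda)\ge\Ge^-(\lambda)$.
\item $ne_n(\lambda)\le C\wl$ for all $n$, and
$\limsup_{n\to\infty,\,\lambda'\to\lambda}ne_n(\lambda')\le\Ge^+(\lambda)+C_0\wl\eta^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:est}.\end{IEEEproof}

Now let the context change, and extend $(z_t,x_t)$ to a stationary process on
the integers. Let $R_E(\lambda)$ be the infimum of $\EE[r_\lambda(\hat J,z_0)]$
over randomized rules based on $(x_t)_{t\le0}$. Let
\[
\hat R_E(\lambda)=\frac1{L_0}\sum_{t=1}^{L_0}
\EE\bigl[r_\lambda(J_{\lambda,\hat z_t},z_t)\bigr]
\]
be the average regret of the CI module over a block.

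\begin{lemma}[Lower bound for tracking]\label{lem:low}
For every $\lambda\ge0$,
$\liminf_{E\to\infty}\frac E{\log E}R_E(\lambda)\ge\Gd^-(\lambda)+\Ge^-(\lambda)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:low}.\end{IEEEproof}

\begin{lemma}[Regret of the CI module]\label{lem:up}
For all large $E$ and all $\lambda\ge0$, $\hat R_E(\lambda)\le C\wl\log E/E$.
Moreover,
\[
\limsup_{E\to\infty,\,\lambda'\to\lambda}\frac E{\log E}\hat R_E(\lambda')
\le\Gd^+(\lambda)+\Ge^+(\lambda)+C_0\wl\eta^2 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:up}.\end{IEEEproof}

\subsection{Main Results}

\begin{theorem}[Price of a hidden context]\label{thm:main}
Suppose that Assumptions~\ref{as:traffic} and \ref{as:slater} hold. As
$E\to\infty$, we have $P_{\rm or}(E)=P^*+O(1/E)$ and
\[
(\Gamma^--o(1))\frac{\log E}E\ \le\ P(E)-P_{\rm or}(E)\ \le\
(\Gamma^++o(1))\frac{\log E}E .
\]
For each fixed $\eta$ and all large $E$, Algorithm~\ref{alg} satisfies the
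constraints of \eqref{eq:problem} and has power at most
$P^*+(\Gamma^++C_0\eta^2+o(1))\log E/E$. If Assumption~\ref{as:discrete} also
holds, then $\Gamma^-=\Gamma^+=:\Gamma$ and
\[
P(E)=P_{\rm or}(E)+(\Gamma+o(1))\frac{\log E}E .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Lower bounds.} Fix $\lambda\in\Lambda^*$. The power of a feasible
scheduler is at least the upper limit of its average Lagrangian cost
$g_{0,t}+\sum_k\lambda^kg_{k,t}$. The policy $\pi_t$ defines a randomized rule
based on past marks, and $z_t\sim\nu$. Lemma~\ref{lem:red} therefore gives
\begin{equation}\label{eq:weak}
P(E)\ge P^*+R_E(\lambda)-C/E .
\end{equation}
Apply Lemma~\ref{lem:low} and take the supremum over $\Lambda^*$. For an oracle,
the same argument with $r_\lambda\ge0$ gives $P_{\rm or}(E)\ge P^*-C/E$.

\emph{Upper bounds.} Let $\hat p_i$ be the average power in frame $i$, and
condition on the history $\mathcal F_i$ before that frame. Couple the traffic in
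the frame with a copy whose first context is drawn afresh from $\nu$. The
contexts and estimates of the two copies agree in all blocks that start after
the first redraw. The expected number of other slots is at most
$E+L_0\le2L/E$. By Lemma~\ref{lem:red},
\[
\EE[\hat p_i+\lambda_i^\top\hat g_i\mid\mathcal F_i]\le W_E:=
\sup_{\lambda\ge0}\bigl\{G(\lambda)+\hat R_E(\lambda)+C\wl/E\bigr\}.
\]
By \eqref{eq:coercive} and Lemma~\ref{lem:up}, for large $E$ this supremum is
finite and can be restricted to a bounded set that does not depend on $E$.

From \eqref{eq:dual},
$|\lambda_{i+1}|^2\le|\lambda_i|^2+2\lambda_i^\top\hat g_i/E+K/E^2$. Summing over
$n$ frames gives
\[
\frac E2\,\EE|\lambda_n|^2+\sum_{i<n}\EE[\hat p_i]\le n\Bigl(W_E+\frac K{2E}\Bigr).
\]
Thus the average power is at most $W_E+K/(2E)$. Also
$\EE|\lambda_n|=O(\sqrt n)$ for fixed $E$. Since
$\sum_{i<n}\hat g_i\le E\lambda_n$ componentwise, the constraints of
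\eqref{eq:problem} hold.

Choose $\lambda(E)$ that attains $W_E$ within $1/E$. Since $W_E\ge P^*$, we have
$G(\lambda(E))\to P^*$, so every limit point of $\lambda(E)$ lies in $\Lambda^*$.
Moreover, $W_E\le P^*+\hat R_E(\lambda(E))+C/E$. Applying Lemma~\ref{lem:up}
along convergent subsequences proves the bound for Algorithm~\ref{alg}. Letting
$\eta\downarrow0$ proves the bound for $P(E)$.

An oracle can run the same algorithm with $\hat z_t=z_t$. This replaces
$\hat R_E$ by zero and gives $P_{\rm or}(E)\le P^*+C/E$. The last claim follows
from Lemma~\ref{lem:ties}.
\end{IEEEproof}

We now turn to permutation-invariant windows. Let $Q_t$ be the \emph{multiset}
of the last $N$ marks at time $t$. Call a scheduler \emph{order-blind} if, in the
cycle that follows a renewal time $t$, it uses only the clock, its seed, the
observations of that cycle, and the multisets $Q_t,Q_{t+1},\dots$ up to the
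present slot. This class contains every fixed policy that acts on the QSI, the
CSI and the possibly random output of a symmetric encoder of the last $N$ marks.
Let $P_{\rm blind}(E)$ be the value of \eqref{eq:problem} over this class and
over all $N$.

\begin{theorem}[Price of ignoring order]\label{thm:blind}
Suppose that Assumptions~\ref{as:traffic} and \ref{as:slater} hold, and that
$\Gd^-(\lambda)>0$ and $\Ge^-(\lambda)>0$ for some $\lambda\in\Lambda^*$. Then
\[
P_{\rm blind}(E)-P_{\rm or}(E)=\Theta(E^{-1/2})\qquad(E\to\infty).
\]
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} Fix this $\lambda$, and write $r(\pi,z)$ for the regret of a
cycle policy. As in \eqref{eq:weak}, it suffices to show that
$\EE[r(\pi_t,z_t)]\ge E^{-1/2}/C$ for all $t\ge N$.

The policy $\pi_t$ depends on at most $N$ marks. If the time of the last redraw
is revealed, the marks before it are independent of $z_t$. Since $\rho_n$ is
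nonincreasing, Lemma~\ref{lem:est} gives
\begin{equation}\label{eq:short}
\EE[r(\pi_t,z_t)]\ge\rho_N(\lambda)\ge1/(CN).
\end{equation}
This settles the case $N\le\sqrt E$.

Let $N>\sqrt E$. Since $\Gd^-(\lambda)>0$, two interior contexts have no common
minimizer. By compactness of $\cJ_\lambda$, there are $b>0$ and nonempty open
sets $O,O'\subset\cZ$ such that
\begin{equation}\label{eq:conflict}
r(\pi,z)+r(\pi,z')\ge4b\qquad\text{for all }\pi,\ z\in O,\ z'\in O'.
\end{equation}
Cycle lengths have geometric tails, by \eqref{eq:tail} below. So there is a
constant $l$ such that two policies that agree in the first $l$ slots of a cycle
have regrets within $b$ of each other. Let $\pi'_t$ follow $\pi_t$ for $l$ slots
and a fixed default rule afterwards.

The window at time $t+D$ consists of its $l$ oldest marks, a middle part of
$n=N-l-D$ marks that ends at slot $t$, and $D$ zeros. The policy $\pi'_t$ depends
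on the traffic only through the $l$ oldest marks and the multiset $Q$ of the
middle part. Given the contexts and the middle part, the $l$ oldest marks are all
zero with probability at least $1/C$. Let $\pi''(Q)$ be the value of $\pi'_t$ in
that case, with the seed suppressed. Then
\[
\EE[r(\pi_t,z_t)]\ge\frac bC\,\PP\bigl(r(\pi''(Q),z_t)\ge2b\bigr).
\]
Let $z^\circ=z_{t-n+1}$. The stationary process $(z_t,x_t)$ is reversible, and
reversing the middle part does not change $Q$. Hence $(z^\circ,z_t,Q)$ and
$(z_t,z^\circ,Q)$ have the same law, and the last probability is unchanged when
$z^\circ$ replaces $z_t$. By \eqref{eq:conflict}, it is at least
\[
\tfrac12\PP(z^\circ\in O,\ z_t\in O')\ge
\tfrac12\bigl(1-(1-1/E)^{n-1}\bigr)\int_O\nu\int_{O'}\nu\ \ge\ E^{-1/2}/C .
\]

\emph{Upper bound.} Take $N=D+\lceil\sqrt E\rceil$. At a renewal time the last
$D$ marks vanish, so the multiset gives the mean of the other $N-D$ marks. Form
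the estimate \eqref{eq:estimate} from them and use $\pi_{\mu,\hat z}$, for a
fixed multiplier $\mu\ge0$. By stationarity this scheduler has long-term average
costs $f_0(\mu),\dots,f_K(\mu)$. Its regret per slot is at most
$e_{N-D}(\mu)+C\langle\mu\rangle N/E$. Lemmas~\ref{lem:red} and \ref{lem:est} and
\eqref{eq:coercive} give, for large $E$,
\[
f_0(\mu)+\sum_k\mu^k\bigl(f_k(\mu)+1/E\bigr)\le P^*+CE^{-1/2}
\qquad\text{for all }\mu\ge0 .
\]
By the minimax theorem, the closed convex hull of these cost vectors contains a
point with $f_0\le P^*+CE^{-1/2}$ and $f_k\le-1/E$ for $k\ge1$. A finite mixture
within $1/E$ of that point is feasible, and the seed can implement it.
\end{IEEEproof}

\begin{remark}
The proofs of Lemmas~\ref{lem:est}--\ref{lem:up} use nothing about scheduling
beyond Lemma~\ref{lem:reg}. They apply to any decision problem whose expected
losses form a bounded subset of $C^3(\cY)$. For the logarithmic loss they give
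$\Gd=1$ and $\Ge=d/2$, which agrees with the redundancy per segment in
\cite{Merhav}.
\end{remark}

\begin{remark}
The results have three limits. First, they are asymptotic for a fixed system.
Our error terms depend on the mean cycle length, which can be exponential in
$KD$, although \eqref{eq:Gd} and \eqref{eq:Ge} involve only per-slot quantities.
Second, Algorithm~\ref{alg} takes the fixed-context policies as given, and we
make no claim about the cost of computing or learning them. Third,
Theorem~\ref{thm:blind} concerns encoders of the arrivals. The encoder of
\cite{WangLiu} receives whole transitions. It could in principle recover order
from their overlaps or from past actions, and such an encoder is not covered.
Policies that are retrained online are not covered either.
\end{remark}

\section{A Closed-Form Example}

Consider one user with unit packets that arrive with probability $z$, where $z$
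is uniform on a compact interval in $(0,1)$. A packet can be sent in its arrival
slot or in the next one. In each slot the base station either idles or sends the
oldest packet with power $y_t$, where the $y_t$ are i.i.d.\ uniform on $[0,1]$.
Let $0<c_1<\EE[z]$. Always sending avoids all dropouts, so
Assumptions~\ref{as:traffic}--\ref{as:discrete} hold.

For $\lambda\in[0,1]$, it is optimal to send a packet in its last slot when
$y_t\le\lambda$. The expected Lagrangian cost of that slot is
$a=\lambda-\lambda^2/2$. Let $w$ be the relative value of carrying a packet into
the next slot. The two average-cost Bellman equations are
\[
\varphi_\lambda+\lambda c_1=z\,\EE[\min(y_t,w)],\qquad
\varphi_\lambda+\lambda c_1+w=a+zw .
\]
They give $w=a+zw^2/2$, so
\[
w(z)=\frac{1-\sqrt{1-2az}}z,\qquad w'(z)=\frac{w(z)^2}{2(1-zw(z))}.
\]
A fresh packet that is alone in the buffer is sent when $y_t\le w(z)$.

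Suppose that a threshold $v$ is used instead. The stationary probability of a
lone fresh packet is $z(1-z)/(1-zv)$, and the expected loss in that state is
$(v-w(z))^2/2$. The regret is the product of the two. Since
$\Sigma(z)=z(1-z)$, we obtain, for independent $z,z'\sim\nu$,
\[
\Gd=\EE\biggl[\frac{z'(1-z')\,(w(z)-w(z'))^2}{2(1-z'w(z))\,\KL(z'\|z)}\biggr],
\qquad
\Ge=\EE\biggl[\frac{z^2(1-z)^2\,w(z)^4}{8(1-zw(z))^3}\biggr].
\]
The optimal multiplier is the unique $\lambda\in(0,1)$ at which the dropout rate
$(1-\lambda)\EE[z(1-w(z))/(1-zw(z))]$ equals $c_1$. Both constants are positive
there. Hence the price in this example is $(\Gd+\Ge+o(1))\log E/E$, whereas the
best order-blind scheduler pays $\Theta(E^{-1/2})$.

\section{Conclusion}

For hard-latency scheduling with i.i.d.\ fading and rarely redrawn
exponential-family traffic, we bounded the power price of a hidden context from
both sides by explicit multiples of $\log E/E$. The bounds coincide under the
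discrete-rate assumption. The price consists of the cost of a stale policy until
a change can be detected and the cost of estimating the new context. When both
are positive, an unordered window of arrivals pays a price of order $E^{-1/2}$.
The exact constant in the presence of ties, and the case in which actions affect
the information about the context, remain open.

\appendices

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

The appendices use the following standard facts about regular minimal
exponential families \cite{Brown}. They hold uniformly for $y,z\in\cY$.
\begin{itemize}
\item[(F1)] The map $\theta$ is a smooth diffeomorphism. The divergence
$\KL(y\|z)$ is smooth, lies between $|y-z|^2/C$ and $C|y-z|^2$, and equals
$\frac12(z-y)^\top\Sigma(y)^{-1}(z-y)+O(|z-y|^3)$.
\item[(F2)] For $n$ marks from $p_z$ with mean $\bar x_n$, the vector
$\xi_n=\sqrt n(\bar x_n-z)$ satisfies $\PP(|\xi_n|>b)\le Ce^{-b/C}$ for all $n$
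and $b$. It converges to $\mathcal N(0,\Sigma(z))$ in the bounded-Lipschitz
metric.
\end{itemize}

\emph{Part 1.} Given any path of contexts in $\cY$, the marks are independent
and each is zero with probability at least $1/C$. So from any history, the time
$T$ to the next renewal satisfies
\begin{equation}\label{eq:tail}
\PP(T\ge n\mid\text{contexts, history})\le Ce^{-n/C}.
\end{equation}
We have $J^k_\pi(z)=q(z)\sum_n\EE_z[F_n]$, where
$F_n=\mathbf 1\{T\ge n\}\EE[g_{k,n}\mid x_1,\dots,x_n]$ is bounded and does not
depend on $z$. A derivative of order at most three of $\prod_{i\le n}p_z(x_i)$
equals this likelihood times a factor of $L^2(\PP_z)$ norm at most $Cn^3$. By
the Cauchy--Schwarz inequality and \eqref{eq:tail}, the corresponding derivative
of $\EE_z[F_n]$ is at most $Cn^3e^{-n/C}$ in absolute value. These bounds are
summable and $q$ is smooth. The Arzel\`a--Ascoli theorem completes this part.

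\emph{Part 2.} Let $\kappa$ bound the Hessians of all $J\in\cJ_\lambda$. Each
$u_J=\kappa|\cdot|^2/2-J$ is convex, and so is $u=u_\lambda=\max_Ju_J$. The
distributional Hessian of a convex function is a positive semidefinite
matrix-valued measure \cite[Sec.~6.3]{EG}. Testing its trace against a smooth
cutoff bounds its mass on a compact set by a multiple of $\sup|u|\le C\wl$.

We record two identities. Let $k$ be continuous with compact support in
$\intr\cY$, and let $h$ be a small vector. Then
\begin{align}
\int k(z)[u(z+h)+u(z-h)-2u(z)]\,dz
&=\int_{-1}^1(1-|\alpha|)\int k(y-\alpha h)\,h^\top\partial^2u(dy)h\,d\alpha,
\label{eq:I1}\\
\int k(z)[u(z)-u(z+h)+h^\top\nabla u(z+h)]\,dz
&=\int_0^1\alpha\int k(y-\alpha h)\,h^\top\partial^2u(dy)h\,d\alpha .
\label{eq:I2}
\end{align}
For smooth $u$ these are Taylor's formula, and the general case follows by
mollification. By linearity they also hold for $\varphi_\lambda$.

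\emph{Part 3.} Since $\omega_\lambda\le C\wl$, we may assume that $s$ is small.
Let $z\in\cZ$, $|y-z|\le s$ and $J\in\cJ_\lambda(y)$. Then $\nabla u_J(y)$ is a
subgradient of $u$ at $y$, and convexity of $u_J$ gives
\[
r_\lambda(J,z)=u(z)-u_J(z)\le u(z)-u(y)+\nabla u_J(y)^\top(y-z)
\le u(z)-2u(y)+u(2y-z).
\]
The right side is unchanged if we subtract from $u$ a supporting affine function
at $z$. The resulting function $\tilde u$ is convex, nonnegative and zero at
$z$. Thus $r_\lambda(J,z)\le\tilde u(2y-z)$.

Put $\sigma=2\sqrt d\,s$, and let $\mathbf e_i$ be the coordinate vectors. The
point $2y-z$ lies in the convex hull of the points $z\pm\sigma\mathbf e_i$.
Hence
\[
\omega_\lambda(z,s)\le\sum_{i=1}^d
\bigl[u(z+\sigma\mathbf e_i)+u(z-\sigma\mathbf e_i)-2u(z)\bigr].
\]
Integrate against a fixed cutoff $k\ge\mathbf 1_\cZ$, and use \eqref{eq:I1} and
Part 2. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

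Fix $\lambda$ and $z$. Within a cycle we have a Markov decision problem whose
countable state consists of the QSI and the current number of consecutive zero
marks. The CSI is i.i.d.\ side information, and each state has finitely many
actions. By \eqref{eq:tail}, a power of the Bellman operator is a contraction,
so the Bellman equation has a bounded solution. Let $A_n\ge0$ be the excess of
the Q-value of the action in slot $n$ over the smallest admissible Q-value.
Telescoping gives, for every cycle policy,
\[
r_\lambda(\pi,z)=q(z)\,\EE_z^\pi\Bigl[\sum_{n\le T}A_n\Bigr].
\]
The Q-values of two actions differ by the difference of their powers plus a
number that does not depend on the CSI. By Assumption~\ref{as:discrete}, the
minimizing action is therefore almost surely unique in every state. Call the
resulting policy $\pi^*$.

Run $\pi$ and $\pi^*$ on the same marks and CSI. Let $\delta\in(0,1]$ be the
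minimum of $1$ and all gaps between the best and second-best actions along the
trajectory of $\pi^*$. It is almost surely positive and does not depend on
$\pi$. Let $B_\pi$ be the event that the two policies differ during the cycle.
Considering the first difference gives
$r_\lambda(\pi,z)\ge q(z)\EE_z[\delta\mathbf 1_{B_\pi}]$.

Any $J\in\cJ_\lambda(z)$ is the limit of the Lagrangian costs of policies
$\pi_j$ with $r_\lambda(\pi_j,z)\to0$. Hence $\PP_z(B_{\pi_j})\to0$. For any
$z'\in\cY$, the laws of a cycle under $z$ and $z'$ are equivalent, because $T$
is finite and the likelihood ratios are positive. So
$\EE_{z'}[T\mathbf 1_{B_{\pi_j}}]\to0$, and $J(z')$ equals the Lagrangian cost
of $\pi^*$ at $z'$. Thus $\cJ_\lambda(z)$ is a singleton, $\Delta^-=\Delta^+$
and $m^-=m^+$.

By Danskin's theorem, $\nabla\varphi_\lambda(z)=\nabla J_{\lambda,z}(z)$, and
this gradient is continuous on $\intr\cY$. It has locally bounded variation by
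Lemma~\ref{lem:reg}. The derivative of a continuous function of bounded
variation gives no mass to a set of finite $(d-1)$-dimensional Hausdorff measure
\cite[Sec.~3.9]{AFP}. So $\partial^2\varphi_\lambda$ vanishes on $\partial\cZ$,
and $\Ge^-=\Ge^+$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

Let $B_t$ be the event that $t+D$ is a renewal time. On $B_t$, let $X_t$ be the
sum of $g_{k,\cdot}$ over the cycle that follows. The sums
$\sum_{t\in I}g_{k,t}$ and $\sum_{t\in I}\mathbf 1_{B_t}X_t$ differ only near
the two ends of $I$. By \eqref{eq:tail}, their expectations differ by at most
$C$.

Condition on the seed and on the history up to slot $t+D$, including the
contexts. With probability at least $1-n/E$ there is no redraw in the next $n$
slots. In that case the expected cost of the $n$th slot of the cycle equals its
value under the frozen context. In every case this expected cost is at most
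$Ce^{-n/C}$ in absolute value. Summing over $n$ gives
\[
\EE[\mathbf 1_{B_t}X_t]=
\EE\bigl[\mathbf 1_{B_t}J^k_{\pi_t}(z_{t+D})/q(z_{t+D})\bigr]+O(1/E).
\]
Given the contexts, $B_t$ is independent of $\pi_t$. Except with probability at
most $D/E$, we have $z_t=\dots=z_{t+D}$, and the conditional probability of
$B_t$ is then $q(z_t)$. Hence the right side equals
$\EE[J^k_{\pi_t}(z_t)]+O(1/E)$. Sum over $t\in I$. Every step remains valid
conditionally on the history before $I$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Put $s=n^{-1/2}$ and $Y=\bar x_n+\eta sU$. Let $\gamma_z$ be the density of
$\mathcal N(0,\Sigma(z))$. Given $z$, the vector $(Y-z)/s=\xi_n+\eta U$ has a
density $f_n(v|z)$, which is the expectation of a bounded Lipschitz function of
$v-\xi_n$. By (F2),
\begin{equation}\label{eq:density}
f_n(v|z)\le Ce^{-|v|/C},\qquad\sup_{v,z}|f_n(v|z)-f(v|z)|\to0 .
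\end{equation}
Here $f(\cdot|z)$ is the convolution of $\gamma_z$ with the law of $\eta U$. It
is jointly continuous, with mean zero and covariance
$\Sigma(z)+\eta^2\operatorname{Cov}(U)$.

\emph{Part 1.} In this part $\eta$ is a free parameter of the proof. Fix $B>0$
and a continuous cutoff $\chi$ with values in $[0,1]$ and compact support in
$\intr\cZ$. Put $k=\chi\nu$. The density of $Y$ is
$\int\nu(y-sv)f_n(v|y-sv)\,dv$. By \eqref{eq:density}, it converges to $\nu(y)$
uniformly on the support of $\chi$.

Condition on the marks and on $U$, and suppose that $Y=y$ lies in this support.
The posterior density of $z$ is proportional to
$\nu(z)\exp(-n\KL(\bar x_n\|z))$, and $|\bar x_n-y|\le\eta s$. By (F1) and
Laplace's method, the posterior density of $v=(z-y)/s$ is at least
$(1-C_B\eta-o(1))\gamma_y(v)$ on $|v|\le B$. This is uniform in $y$, and $C_B$
does not depend on $\eta$. Since regrets are nonnegative, for small $\eta$,
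\begin{equation}\label{eq:local}
n\rho_n(\lambda)\ge(1-C_B\eta-o(1))\int k(y)\Phi_s(y)\,dy,\qquad
\Phi_s(y)=s^{-2}\min_{J\in\cJ_\lambda}\int_{|v|\le B}\gamma_y(v)\,
r_\lambda(J,y+sv)\,dv .
\end{equation}

Let $\mu_B(y)>0$ and $\Sigma_B(y)$ be the integrals of $\gamma_y(v)$ and
$vv^\top\gamma_y(v)$ over $|v|\le B$. Expand $J$ at $y$ and use the symmetry of
$\gamma_y$. This gives
\begin{align*}
\Phi_s(y)={}&\min_{J\in\cJ_\lambda}\Bigl\{s^{-2}\mu_B(y)\,r_\lambda(J,y)
+\tfrac12\tr\bigl(\Sigma_B(y)\nabla^2J(y)\bigr)\Bigr\}+O(s)\\
&-\frac1{2s^2}\int_{|v|\le B}\gamma_y(v)
\bigl[\varphi_\lambda(y+sv)+\varphi_\lambda(y-sv)-2\varphi_\lambda(y)\bigr]dv .
\end{align*}
The minimum is uniformly bounded, so its minimizers have
$r_\lambda(J,y)=O(s^2)$. By compactness, it converges to
$\frac12\min_{J\in\cJ_\lambda(y)}\tr(\Sigma_B(y)\nabla^2J(y))$. For the last
term, apply \eqref{eq:I1} with the weight $k(y)\gamma_y(v)$. We obtain
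\[
\int k\,\Phi_s\,dy\to
\frac12\int k\min_{J\in\cJ_\lambda(y)}\tr\bigl(\Sigma_B\nabla^2J\bigr)\,dy
-\frac12\int k\tr\bigl(\Sigma_B\,\partial^2\varphi_\lambda(dy)\bigr).
\]
Insert this in \eqref{eq:local}. Let $\eta\downarrow0$, then $B\to\infty$, and
then $\chi\uparrow\mathbf 1_{\intr\cZ}$. The limit is $\Ge^-(\lambda)$.

\emph{Part 2.} We have $ne_n(\lambda')=\int I_n(v)\,dv$, where
\[
I_n(v)=s^{-2}\int_\cZ\nu(z)f_n(v|z)\,
r_{\lambda'}\bigl(J_{\lambda',\Pi(z+sv)},z\bigr)\,dz .
\]
By \eqref{eq:modulus} and \eqref{eq:density},
$I_n(v)\le C\langle\lambda'\rangle|v|^2e^{-|v|/C}$. This proves the uniform
bound. It also shows that $|v|>B$ contributes arbitrarily little when $B$ is
large.

Let $|v|\le B$ and let $\lambda'$ be bounded. For large $n$ the projection is
inactive. By \eqref{eq:modulus}, replacing $f_n$ by $f$ changes $I_n(v)$ by
$o(1)$. We then replace $\nu\mathbf 1_\cZ$ by a continuous majorant $k$ with
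compact support in $\intr\cY$, which can only increase the integral.

Write $u=u_{\lambda'}$. At almost every $y$ this function is differentiable, and
its gradient equals that of $u_J$ for $J=J_{\lambda',y}$. At such a point
$y=z+sv$,
\[
r_{\lambda'}(J_{\lambda',y},z)=u(z)-u(y)+s\,v^\top\nabla u(y)
-\frac{s^2}2v^\top\bigl(\kappa\,\mathrm{Id}-\nabla^2J_{\lambda',y}(y)\bigr)v+O(s^3).
\]
Let $M_{\lambda'}(dy)=\nabla^2J_{\lambda',y}(y)\,dy-\partial^2\varphi_{\lambda'}(dy)$.
Its total variation on the support of $k$ is bounded. By \eqref{eq:I2} and the
uniform continuity of $kf$,
\[
I_n(v)\le\frac12\int k(y)f(v|y)\,v^\top M_{\lambda'}(dy)\,v+o(1),
\]
uniformly for $|v|\le B$ and bounded $\lambda'$. Integrating over $v$ and letting
$B\to\infty$ gives
\[
ne_n(\lambda')\le\frac12\int k(y)
\tr\bigl((\Sigma(y)+\eta^2\operatorname{Cov}(U))\,M_{\lambda'}(dy)\bigr)+o(1).
\]

As $\lambda'\to\lambda$, we have $\varphi_{\lambda'}\to\varphi_\lambda$
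uniformly. Together with the bound on total variation, this implies that the
Hessian measures converge against compactly supported continuous functions.
Upper hemicontinuity gives
$\limsup\tr(\Sigma(y)\nabla^2J_{\lambda',y}(y))\le m^+_\lambda(y)$. Apply the
reverse Fatou lemma, and then let $k\downarrow\nu\mathbf 1_\cZ$. The terms with
$\Sigma$ give $\Ge^+(\lambda)$. The term with $\eta^2$ is at most
$C_0\wl\eta^2$ by Lemma~\ref{lem:reg}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}

Let the \emph{age} $A\ge1$ be the number of marks observed since the last
redraw, so that $\PP(A=a)=E^{-1}(1-1/E)^{a-1}$. Consider any rule $\hat J$. We
may assume that its risk is at most $C\log E/E$, since otherwise there is
nothing to prove. We bound the contributions of two disjoint ranges of ages.

\emph{Large ages.} Given $A=a$, the context $z_0$ has density $\nu$, and only the
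last $a$ marks depend on it. The conditional risk is therefore at least
$\rho_a(\lambda)$. By Lemma~\ref{lem:est}, the ages $\log^2E<a\le E/\log E$
contribute at least $(\Ge^-(\lambda)-o(1))\log E/E$.

\emph{Small ages.} Let $\epsilon(z)=\EE[r_\lambda(\hat J,z_0)\mid z_0=z]$. By
Markov's inequality, $\epsilon(z)\le\log^2E/E$ outside a set of $\nu$-probability
$O(1/\log E)$. Fix $\delta\in(0,1)$. Take $z$ outside that set, $z'$ with
$|z'-z|\ge\delta$, and
\[
a\le(1-\delta)\log E/\KL(z'\|z).
\]
For large $E$, such ages are below $\log^2E$.

Let $\PP^1$ be the law of the observations given $A=a$, $z_{-a}=z$ and $z_0=z'$.
Let $\PP^0$ be their law given $A>a$ and $z_0=z$. The marks up to slot $-a$ have
the same law in both cases. So the log-likelihood ratio is
$S=\sum_{-a<t\le0}\log(p_{z'}(x_t)/p_z(x_t))$. Under $\PP^1$, its mean is at most
$(1-\delta)\log E$ and its variance is at most $Ca|z'-z|^2\le C\log E$.

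Let $F=\{r_\lambda(\hat J,z)>\delta\}$. The age is independent of $z_0$, and
$\PP(A>a)\ge1/2$. Hence $\PP^0(F)\le2\epsilon(z)/\delta$. By Chebyshev's
inequality,
\[
\PP^1(F)\le E^{1-\delta/2}\,\PP^0(F)+\PP^1\bigl(S>(1-\delta/2)\log E\bigr)
\le\frac{2\log^2E}{\delta E^{\delta/2}}+\frac C{\delta^2\log E}\to0 .
\]
Outside $F$, the regret in the true context $z'$ is at least
\[
\Delta_\delta(z'|z)=\min\{r_\lambda(J,z'):J\in\cJ_\lambda,\ r_\lambda(J,z)\le\delta\}.
\]
Summing over $a$, the small ages contribute at least
\[
\biggl((1-\delta)\iint_{|z'-z|\ge\delta}\frac{\Delta_\delta(z'|z)}{\KL(z'\|z)}
\,\nu(z)\nu(z')\,dz\,dz'-o(1)\biggr)\frac{\log E}E .
\]
By compactness, $\Delta_\delta\uparrow\Delta^-_\lambda$ as $\delta\downarrow0$.
Monotone convergence completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:up}}\label{app:up}

\emph{Step 1: The confidence sets.}
Let $y\in\cZ$. Since $\cZ\subset\intr\cY$, the maximum that defines
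$\ell_{t,n}(y)$ includes all $u$ with $\theta(u)=\theta(y)+v$ and $|v|\le1/C$.
Such a $u$ gives at least $n(v^\top(\bar x_{t,n}-y)-C|v|^2)$. Optimizing over $v$
shows that, for $n\le L_0$,
\begin{equation}\label{eq:radius}
y\in\mathcal C_{t,n}\quad\Longrightarrow\quad
\min\bigl\{|\bar x_{t,n}-y|^2,\ |\bar x_{t,n}-y|\bigr\}\le C\log E/n .
\end{equation}

Next, cover $\cY$ by $O(n^d)$ balls whose radius is a small constant times
$1/n$. On each ball, $\int\sup_up_u\le1+C/n$, because $p_u(x)$ is within a factor
$\exp(O((1+|x|)/n))$ of the density at the center. It follows that
$\int\sup_{u\in\cY}\prod_{i\le n}p_u(x_i)\le Cn^d$. If the last $n$ marks come
from $p_z$, this integral is $\EE[\exp\ell_{t,n}(z)]$. By Markov's inequality,
\begin{equation}\label{eq:miss}
\PP(z\notin\mathcal C_{t,n})\le Cn^de^{-\beta_n}=\frac C{n^2E\log^3E}.
\end{equation}

The redraws cut a block into $S$ \emph{segments}. Their contexts
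$\zeta_1,\dots,\zeta_S$ are i.i.d.\ with density $\nu$ and are independent of the
redraw times. We have $\EE[S]=(1+o(1))\log E$ and $\EE[S^2]\le C\log^2E$. Call a
slot $t$ of segment $j$ a \emph{miss} if $\zeta_j\notin\mathcal C_{t,n}$ for some
window that lies inside the segment. Let $F_j$ be the number of misses in
segment $j$. By \eqref{eq:miss},
\begin{equation}\label{eq:F}
\EE\Bigl[\sum_jF_j\Bigm|\text{redraw times, contexts}\Bigr]\le C\log^{-2}E .
\end{equation}

\emph{Step 2: A crude bound.}
Let $t$ be the $a$th slot of segment $j$, and suppose that it is not a miss. Let
$m$ be the run length after the test, and put $n=\min(a,m)$. If $m\ge1$, some
$y$ lies in both $\mathcal C_{t,m}$ and $\mathcal C_{t,n}$, and
$\zeta_j\in\mathcal C_{t,n}$. Three applications of \eqref{eq:radius} and the
boundedness of $\cY$ give
\[
|\hat z_t-\zeta_j|\le C\sqrt{\log E/(n+1)} .
\]
This also holds when $m=0$.

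After the first alarm in a segment, the run lies inside that segment, so every
further alarm there is a miss. Between alarms, $n$ increases by one in each
slot. Hence $n$ takes each value at most $2+F_j$ times in segment $j$. The regret
of the segment is therefore at most
\begin{equation}\label{eq:crude}
(2+F_j)\,\Omega(\zeta_j)+C\wl F_j,\qquad
\Omega(z)=\sum_{n=0}^{L_0}\omega_\lambda\Bigl(z,C\sqrt{\log E/(n+1)}\Bigr).
\end{equation}
By \eqref{eq:modulus}, $\int\Omega\,\nu\le C\wl\log^2E$.

\emph{Step 3: Bad blocks.}
For $j\ge2$, put
\[
a_j=\bigl\lceil(\log E+\log^{4/5}E)/\KL(\zeta_j\|\zeta_{j-1})\bigr\rceil .
\]
Call the block \emph{good} if the following conditions hold.
\begin{enumerate}
\item Every segment has at least $\sqrt E$ slots.
\item $|\zeta_j-\zeta_{j-1}|\ge\log^{-3}E$ for all $j\ge2$. In particular,
$a_j\le C\log^7E$.
\item There is no miss.
\item For all $j\ge2$, the mean of the first $a_j$ marks of segment $j$ is within
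$a_j^{-1/2}\log^{1/4}E$ of $\zeta_j$.
\end{enumerate}
Let $B_1$ be the event that condition 1 fails. It depends only on the redraw
times and has probability at most $CE^{-1/2}\log E$. By the boundedness of $\nu$,
\eqref{eq:F} and (F2), for each $j\le S$,
\[
\PP(\text{bad}\mid\text{redraw times},\zeta_j)
\le\mathbf 1_{B_1}+CS\log^{-3}E+C\log^{-2}E .
\]
The expectation of $S$ times the right side is $O(1/\log E)$. Together with
\eqref{eq:F} and \eqref{eq:crude}, this shows that bad blocks contribute at most
$C\wl\log E$ to the expected regret of a block.

\emph{Step 4: Detection in good blocks.}
The first segment has no alarm, since there is no miss. We claim that each
segment $j\ge2$ has exactly one alarm, that it occurs within the first $a_j$
slots, and that $|\hat z_t-\zeta_{j-1}|\le E^{-1/5}$ in the slots of the segment
before it.

By induction, the run at the start of segment $j$ consists of at least
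$\sqrt E/2$ marks, all from segment $j-1$. By \eqref{eq:radius} and the absence
of misses, their mean is within $CE^{-1/4}\log^{1/2}E$ of $\zeta_{j-1}$. For the
same reason, the sum of the first $a\le a_j$ new marks has norm at most
$C\log^7E$. Hence, up to the first alarm or slot $a_j$ of the segment, whichever
comes first, the mean of the tested run is within $o(E^{-1/5})$ of
$\zeta_{j-1}$. The same is true of the estimates before the alarm, and of every
point $y$ in the confidence set of the whole run.

Suppose that no alarm occurs before the $a_j$th slot $t$ of the segment. For
every such $y$, taking $u=\zeta_j$ gives
\[
\ell_{t,a_j}(y)\ge a_j\KL(\zeta_j\|y)
+a_j\bigl(\theta(\zeta_j)-\theta(y)\bigr)^\top(\bar x_{t,a_j}-\zeta_j).
\]
The first term is at least $\log E+\log^{4/5}E-o(1)$. By (F1),
$\sqrt{a_j}\,|\zeta_j-y|\le C\log^{1/2}E$. So condition 4 bounds the second term
by $C\log^{3/4}E$ in absolute value. Since
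$\beta_{a_j}=\log E+O(\log\log E)$, we get $y\notin\mathcal C_{t,a_j}$ for large
$E$, and the alarm occurs at $t$. A second alarm in the segment would be a miss.
This proves the claim.

\emph{Step 5: Regret before the alarms.}
Let $\Delta_{E,\lambda'}(z'|z)$ be the maximum of $r_{\lambda'}(J,z')$ over
$J\in\cJ_{\lambda'}(y)$ and $|y-z|\le E^{-1/5}$. By Step 4, the slots before the
alarms in good blocks contribute at most
\[
(1+o(1))\,\EE[S]\log E\iint_{|z'-z|\ge\log^{-3}E}
\frac{\Delta_{E,\lambda'}(z'|z)}{\KL(z'\|z)}\,\nu(z)\nu(z')\,dz\,dz' .
\]
On the domain of integration,
$\Delta_{E,\lambda'}(z'|z)\le\omega_{\lambda'}(z',2|z'-z|)$. Integrate first over
$z'$ with $z'-z$ fixed. By \eqref{eq:modulus} and (F1), the pairs with
$|z'-z|\le\delta$ contribute at most $C\langle\lambda'\rangle\delta^d$ to the
integral. In particular, the whole integral is at most
$C\langle\lambda'\rangle$.

On $|z'-z|>\delta$ the integrand is bounded. Upper hemicontinuity gives
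$\limsup\Delta_{E,\lambda'}\le\Delta^+_\lambda$ as $E\to\infty$ and
$\lambda'\to\lambda$. By the reverse Fatou lemma and then $\delta\downarrow0$,
the upper limit of the integral is at most $\Gd^+(\lambda)$.

\emph{Step 6: Regret after the alarms.}
The alarm slots of good blocks contribute at most
$C\langle\lambda'\rangle\EE[S]$. Given the redraw times and the contexts, the
first alarm in segment $j$ is a stopping time. Continue the segment beyond its
end with virtual marks from $p_{\zeta_j}$. The marks after the alarm are then
i.i.d.\ from $p_{\zeta_j}$. In a good block, the remaining estimates of the
segment are exactly \eqref{eq:estimate} applied to the first $n$ of these marks.
The same is true of the first segment, counted from the start of the block.

Regrets are nonnegative, so we may drop the restriction to good blocks and sum
over all $n\le L_0$. These slots therefore contribute at most
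$\EE[S]\sum_{n\le L_0}e_n(\lambda')$. By Lemma~\ref{lem:est}, this sum is always
at most $C\langle\lambda'\rangle\log E$. As $E\to\infty$ and
$\lambda'\to\lambda$, it is at most
$(\Ge^+(\lambda)+C_0\wl\eta^2+o(1))\log E$.

Add the contributions of Steps 3, 5 and 6, and divide by
$L_0=(1+o(1))E\log E$. This gives both claims. \hfill$\blacksquare$

\end{document}
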